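# Transform coding of smooth edges with an ideal lossless stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transform coder quantizes each frame coefficient of an image separately, compresses the symbols without loss, and reconstructs linearly. We study its accuracy when the lossless stage may exploit every dependence between the symbols, at any computational cost. The images are indicator functions of star-shaped sets with $C^\beta$ boundary, $\beta\ge2$. With dead-zone quantizers whose thresholds have random offsets, a shearlet coder reaches the worst-case $L_2$ error $R^{-(\beta+1)/3+\varepsilon}$ with $R$ bits. For such quantizers, with arbitrary step sizes, no Parseval frame satisfying standard Sobolev estimates of a fixed order has a larger exponent. For $\beta>2$ the exponent lies strictly between the exponent $1$ of shearlet tree coding and the exponent $\beta/2$ given by Kolmogorov entropy. For separable orthonormal wavelets that are compactly supported and $C^1$, the best exponent over all scalar quantizers is $(\beta+1)/4$.

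**Contents**

1. Introduction
2. Preliminaries
3. The Optimality Result
4. Applications in Image Coding

## 1 Introduction

The case for anisotropic transforms in image compression rests on $n$-term approximation. On images with $C^2$ edges, wavelets converge like $n^{-1/2}$, while curvelets and shearlets converge almost like $n^{-1}$ [2, 11]. Such rates can be turned into bit rates [6, 9]. For shearlets this was done by Grohs [10], who arranged the retained indices in a tree and obtained the error $R^{-1+\varepsilon}$ with $R$ bits.

This argument gives only upper bounds. A tree coder pays for every retained coefficient, although the coefficients along a smooth edge are highly predictable from one another. Practical coders use context models to exploit dependence between coefficients [21, 23]. Two questions therefore remain. Could a good enough context model make wavelets as efficient as shearlets? And what happens for $C^\beta$ edges with $\beta>2$? In that case thresholding of curvelets and their $\alpha$-scaled relatives does not improve on $n^{-1}$ [20], whereas coders that adapt to the edge reach the Kolmogorov exponent $\beta/2$ [4, 16].

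We study these questions by counting the symbol sequences that the quantizer can produce. The logarithm of this number is the cost of the best lossless stage. The resulting exponents $\gamma$, for errors $R^{-\gamma+o(1)}$ on two-valued images, are as follows.

| Coder | Exponent |
|---|---|
| Compactly supported $C^1$ wavelets, best scalar quantizers | $(\beta+1)/4$ |
| Shearlets, dithered dead-zone quantizers | $(\beta+1)/3$ |
| Best multiscale Parseval frame, dithered dead-zone quantizers | $(\beta+1)/3$ |
| Unrestricted coder (classical) | $\beta/2$ |

Our main result, Theorem 4, gives the two middle lines. It shows that a fixed transform with scalar quantization profits from every additional derivative of the edge. It also shows that parabolic scaling, which was designed for $C^2$ edges, is optimal in this model for every $\beta\ge2$. The first line is Theorem 11. At $\beta=2$ it shows that no context model closes the gap between wavelets and shearlets, although the correct wavelet exponent is $3/4$ rather than $1/2$.

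The lower bounds concern coders in which all loss occurs in the scalar quantizers and the reconstruction is linear. The bound for general frames holds with high probability over the threshold offsets, and does not exclude specially tuned thresholds. The bound for wavelets has no such exception. We do not give a fast algorithm for the lossless stage.

Dithered quantization followed by entropy coding is classical [24], and dead-zone coders were related to nonlinear approximation in [7, 17]. The wavelet exponent has precursors in the count of digital convex polygons [14] and in the number of random points on a $C^\beta$ curve [1]. Our square function estimate combines Córdoba's $L_4$ argument [8], the reduction of a cone to a cylinder [18], the induction behind refined decoupling [12], and a high–low argument [13]. Related weighted inequalities appear in [3].

### 1.1 Outline

Section 2 defines the images, frames and coders. Section 3 states the main theorem and proves the upper bound, a square function estimate, and the lower bound. Section 4 treats trees, Kolmogorov entropy and wavelet coders.

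### 1.2 Notation

We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Constants may depend on the image class, the frame and $\varepsilon$, but never on the quantizers. An unmarked norm is that of $\ell_2$ or $L_2$, or the corresponding operator norm. The spectrum of a function is the support of its Fourier transform. For a set, $|\cdot|$ denotes cardinality or measure.

## 2 Preliminaries

### 2.1 Cartoon Images

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and
$$\Pi(t,z)=(\tfrac12,\tfrac12)+(\tfrac14+z)(\cos t,\sin t).$$
For a function $g$ on $\mathbb T$, let $f_g$ be the indicator function of $\{\Pi(t,z):-\frac14\le z\le g(t)\}$. Fix a real number $\beta\ge2$ and put
$$\mathcal F^\beta=\{f_g:\ \|g\|_\infty\le\tfrac18,\ \|g\|_{C^\beta}\le\nu\}.$$
We take $\nu$ large enough that the edge can contain any small $C^\beta$ perturbation of a short horizontal segment centred at $(\frac12,\frac34)$. This is needed only in Section 4.

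The admissible functions $g$ have a net of radius $m^{-\beta}$ in the uniform norm with at most $e^{Cm}$ elements [15]. The Kolmogorov $D$-entropy of $\mathcal F^\beta$ in $L_2$ is of order $D^{-2/\beta}$ [5, 15].

### 2.2 Multiscale Frames

**Definition 1.** Let $(\varphi_\lambda)_{\lambda\in\Lambda}$ be a real Parseval frame of $L_2(\mathbb R^2)$, where $\Lambda$ is the disjoint union of sets $\Lambda_j$, $j\ge0$. Write $c_\lambda(f)=\langle f,\varphi_\lambda\rangle$ and $F_jf=(c_\lambda(f))_{\lambda\in\Lambda_j}$. The frame is *multiscale of order $M$* if
$$\|F_jf\|\lesssim2^{-js}\|f\|_{H^s}\qquad(j\ge0,\ |s|\le M).\tag{1}$$

Nothing is assumed about the shape, localization or redundancy of the elements. If the elements of $\Lambda_j$ have spectrum in $1+|\xi|\sim2^j$, then (1) holds for all $M$. This includes Meyer wavelets, curvelets, and the bandlimited shearlet frame $\Sigma$ of [10, 11], whose $j$-th generation we place in $\Lambda_{2j}$. Complex elements are split into real and imaginary parts.

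By the theorem of Guo and Labate [11], the $n$-th largest shearlet coefficient of an image with a $C^2$ edge is $O(n^{-3/2}(\log n)^{3/2})$, uniformly over the class. Hence for $\Sigma$ and $\eta\le\frac12$,
$$\sup_{f\in\mathcal F^\beta}\sum_\lambda\min(|c_\lambda(f)|,\eta)^2\lesssim\eta^{4/3}\log(1/\eta).\tag{2}$$

We work in the coordinates $(t,z)$. Let $\zeta(z)$ be smooth, equal to $1$ for $|z|\le\frac16$ and supported in $|z|<\frac15$. Put $\psi_\lambda=\zeta(z)(\frac14+z)\,\varphi_\lambda\circ\Pi$. For a distribution $v$ on $\mathbb T\times\mathbb R$ we also write $F_jv=(\langle v,\psi_\lambda\rangle)_{\lambda\in\Lambda_j}$.

The two meanings of $F_j$ agree for functions supported in $|z|\le\frac16$, such as differences of two images. Smooth cutoffs and changes of variables are bounded on Sobolev spaces, so (1) holds on $\mathbb T\times\mathbb R$. In particular, if $M\ge1$ and $a=2^{-j}$,
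$$\|F_j(v_0+\partial_zv_1)\|\lesssim\|v_0\|+a^{-1}\|v_1\|.\tag{3}$$
We write $\delta_g$ for the measure $\delta(z-g(t))$.

**Lemma 2.** *Let the frame be multiscale of order $1$, and let $a=2^{-j}$.*

*(a) $\|F_jf\|^2\lesssim a$ for $f\in\mathcal F^\beta$.*

*(b) $\|F_j(w\delta_g)\|^2\lesssim a^{-1}\|w\|^2$ for $w\in L_2(\mathbb T)$, uniformly over continuous $g$.*

*(c) $\|F_j(f_{g+h}-f_g-h\delta_g)\|^2\lesssim a^{-2}\|h\|_\infty^3$ for $f_g,f_{g+h}\in\mathcal F^\beta$.*

*(d) If the order is at least $2$, then $\sum_{\lambda\in\Lambda_j}\|\psi_\lambda\|^2\lesssim a^{-2}$.*

*Proof.* The mollification $f^a$ of $f$ at scale $a$ satisfies $\|f-f^a\|^2\lesssim a$ and $\|f^a\|_{H^1}^2\lesssim a^{-1}$. This gives (a).

For (b), write $\delta_g=a^{-1}1_{\{g\le z\le g+a\}}+\partial_zv_1$, where $|v_1|\le1_{\{g\le z\le g+a\}}$, and use (3). The distribution in (c) equals $\partial_zv_1$, where $v_1$ is supported between the two graphs and bounded by $|h|$. So (3) applies again.

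Finally, (1) applied to exponentials cut off in $z$ gives
$$\sum_{\lambda\in\Lambda_j}|\hat\psi_\lambda(l,\xi)|^2\lesssim(1+a|l|+a|\xi|)^{-4}.$$
Summing over $l$ and integrating over $\xi$ proves (d). □

### 2.3 Transform Coders

**Definition 3.** A *transform coder* consists of a Parseval frame, quantizers $Q_\lambda:\mathbb R\to\mathbb Z$, and reconstruction values $r_\lambda:\mathbb Z\to\mathbb R$. The *word* of $f$ and its reconstruction are
$$Q(f)=\big(Q_\lambda(c_\lambda(f))\big)_\lambda,\qquad \tilde f=\sum_\lambda r_\lambda\big(Q(f)_\lambda\big)\varphi_\lambda .$$
The *bit cost* and *distortion* are
$$R=\big\lceil\log_2|\{Q(f):f\in\mathcal F^\beta\}|\big\rceil,\qquad d=\sup_{f\in\mathcal F^\beta}\|f-\tilde f\|.$$

Enumerating the words gives a lossless code of length $R$. Conversely, every lossless code needs at least $R-1$ bits for some word. Thus $R$ accounts for all tree codes and context models at once.

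A *dithered coder* has steps $\eta_\lambda>0$ and independent offsets $u_\lambda$, uniform in $[0,1)$. The offsets are drawn once and are known to the encoder and the decoder. With the soft threshold $T_\lambda(x)=\operatorname{sgn}(x)(|x|-\eta_\lambda)_+$, put
$$Q_\lambda(x)=\lfloor T_\lambda(x)/\eta_\lambda+u_\lambda\rfloor,\qquad r_\lambda(n)=\eta_\lambda n.$$
This is a uniform quantizer with a dead zone. Indeed, $Q_\lambda(x)$ is obtained from $\lfloor x/\eta_\lambda+u_\lambda\rfloor$ by merging the three central cells. It vanishes for $|x|\le\eta_\lambda$, and
$$|\eta_\lambda Q_\lambda(x)-x|\le2\min(|x|,\eta_\lambda).\tag{4}$$
Averaging over the offset gives
$$\mathbb E\,\eta_\lambda Q_\lambda(x)=T_\lambda(x),\qquad
\mathbb P\big(Q_\lambda(x)=Q_\lambda(y)\big)\le e^{-|T_\lambda(x)-T_\lambda(y)|/\eta_\lambda}.\tag{5}$$
The *mean distortion* is $\bar d=\sup_{f\in\mathcal F^\beta}\mathbb E\|f-\tilde f\|$.

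## 3 The Optimality Result

The question of this section is the following.

> How small can the distortion of a dithered coder be for a given bit cost, if the frame and the steps may be chosen freely?

**Theorem 4.** *Let $\beta\ge2$.*

*(i) The dithered coder for the shearlet frame $\Sigma$ with a small common step $\eta$ has $d\les\eta^{2/3}\log^{1/2}(1/\eta)$. With probability at least $1-\eta$, it has $R\lesssim\eta^{-2/(\beta+1)}\log(1/\eta)$. Thus a budget of $R$ bits suffices for*
$$d\lesssim R^{-(\beta+1)/3+\varepsilon}\qquad\text{for every }\varepsilon>0.$$

*(ii) There is an absolute constant $M_0$ with the following property. For each multiscale frame of order $M_0$ and each $\varepsilon>0$, there is $D_0>0$ such that every dithered coder with $\bar d\le D\le D_0$ satisfies*
$$R\ge D^{-3/(\beta+1)+\varepsilon}$$
*with probability at least $1-D$. The steps $\eta_\lambda$ are arbitrary.*

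### 3.1 Counting the Words

Part (i) follows from (2), (4) and the next theorem, in which sparsity plays no role.

**Theorem 5.** *For every multiscale frame of order $1$, the dithered coder with a small common step $\eta$ satisfies*
$$R\lesssim\eta^{-2/(\beta+1)}\log(1/\eta)$$
*with probability at least $1-\eta$.*

We will enclose the coefficient vectors of nearby images in an ellipsoid and count the cells that it meets.

**Lemma 6.** *Let $y_1,\dots,y_N\in\ell_2$, and let $\mathcal K\subset\mathbb R^N$ be a translate of $\{(\langle v,y_i\rangle)_i:\|v\|\le1\}$. The expected number of cells of a randomly shifted unit grid that meet $\mathcal K$ is at most $\exp\big(C(\sum_i\|y_i\|)^{2/3}\big)$.*

*Proof.* The expectation equals $|\mathcal K+[0,1]^N|$. Adding a unit segment to a convex set increases its volume by the volume of its projection along that segment. Induction gives
$$|\mathcal K+[0,1]^N|=\sum_{J\subset\{1,\dots,N\}}|P_J\mathcal K|,$$
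where $P_J$ is the coordinate projection.

If $|J|=n$, Hadamard's inequality and the volume of the Euclidean ball give
$$|P_J\mathcal K|\le C^n(n!)^{-1/2}\prod_{i\in J}\|y_i\|.$$
With $x=(C\sum_i\|y_i\|)^{2/3}$, the sum is therefore at most $\sum_n(x^n/n!)^{3/2}\le e^{3x/2}$. □

*Proof of Theorem 5.* Put
$$m=\eta^{-2/(\beta+1)},\qquad \tau=m^{-\beta}=m\eta^2.$$
Cover the admissible edges by $e^{Cm}$ uniform balls of radius $\tau$ with admissible centres. By Markov's inequality, it suffices to show that the expected number of words from one ball is at most $\eta^{-Cm}$.

Let $g$ be its centre and $g+h$ an admissible edge in it. Interpolation between $C^0$ and $C^\beta$ gives $\|h'\|_\infty\lesssim m\tau$. Also $\|f_{g+h}-f_g\|^2\lesssim\tau$. Define
$$S=\bigcup_{2^{-j}\ge\tau}\{\lambda\in\Lambda_j:|c_\lambda(f_g)|\ge\eta/2\}.$$
Lemma 2(a) gives
$$|S\cap\Lambda_j|\lesssim2^{-j}\eta^{-2}.\tag{6}$$

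*Symbols outside $S$.* The scales $2^{-j}<\tau$ carry total energy $O(\tau)$. At the other scales, a nonzero symbol outside $S$ requires $|c_\lambda(f_{g+h}-f_g)|\ge\eta/2$. So there are $O(\tau/\eta^2)=O(m)$ nonzero symbols outside $S$.

Only polynomially many indices can ever carry a nonzero symbol. To see this, let $P$ project onto the piecewise constants of mesh $c\eta^2$ in the unit square. For small $c$ we have $\|f-Pf\|\le\eta/2$ on $\mathcal F^\beta$. Thus $|c_\lambda(f)|\ge\eta$ implies $\|P\varphi_\lambda\|\ge\eta/2$. Since $\sum_\lambda\|P\varphi_\lambda\|^2=\operatorname{rank}P\lesssim\eta^{-4}$, there are $O(\eta^{-6})$ such indices.

Each symbol takes $O(1/\eta)$ values. The part of the word outside $S$ therefore has at most $\eta^{-Cm}$ possibilities.

*Symbols in $S$.* Let $(e_r)_{r\ge0}$ be the orthonormal basis of $L_2[-1,1]$ proportional to $\cos(\pi r(y+1)/2)$, extended by zero. Then
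$$f_{g+h}-f_g=\sum_rv_r(t)\,e_r\Big(\frac{z-g(t)}\tau\Big),\qquad v_r(t)=\int_0^{h(t)/\tau}e_r .$$
We have $|v_r|\lesssim(1+r)^{-1}$ and $|v_r'|\lesssim m$.

Expand $v_r=\sum_lv_{rl}b_l$ in the real trigonometric basis, where $b_l$ has frequency $|l|$. It follows that
$$\sum_{r,l}w_{rl}v_{rl}^2\lesssim1,\qquad w_{rl}=(1+r)^{-3/2}\big((1+r)^2+l^2/m^2\big).\tag{7}$$
The functions $E_{rl}=b_l(t)e_r((z-g(t))/\tau)$ do not depend on $h$. For $2^j\tau\le1$ they satisfy
$$\|F_jE_{rl}\|^2\lesssim2^j\tau^2(1+r)^{-2}.$$
For $r=0$ this follows by integrating Lemma 2(b) over vertical shifts. For $r\ge1$, the function $E_{rl}$ is the $z$-derivative of a function of squared norm $O(\tau^3r^{-2})$, so (3) applies.

Put $y_\lambda=(w_{rl}^{-1/2}\langle E_{rl},\psi_\lambda\rangle)_{r,l}$. Summing first over $l$ gives
$$\sum_{\lambda\in\Lambda_j}\|y_\lambda\|^2\lesssim2^j\tau^2m\sum_r(1+r)^{-3/2}\lesssim2^j\tau^2m.$$
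By (6) and Cauchy–Schwarz,
$$\eta^{-1}\sum_{\lambda\in S}\|y_\lambda\|\lesssim\frac{\tau\sqrt m}{\eta^2}\log\frac1\eta=m^{3/2}\log\frac1\eta .$$
By (7), all vectors $(c_\lambda(f_{g+h})/\eta)_{\lambda\in S}$ lie in one ellipsoid as in Lemma 6, with rows $Cy_\lambda/\eta$. The grid cell determines the symbols in $S$. Their expected number of possibilities is thus at most $\exp(Cm\log^{2/3}(1/\eta))$, which completes the proof. □

**Remark 7.** Theorem 5, and hence Theorem 4(i), extends to images $f_0+f_1f_g$, where $f_0,f_1$ are supported in the unit square and bounded in $C^{3\beta+3}$. These pairs have a uniform net of radius $\eta^3$ with $e^{Cm}$ elements. For a fixed pair the proof applies unchanged, because multiplication by $f_1$ preserves (3). The remainder moves each coefficient by $O(\eta^3)$. This enlarges the cube in Lemma 6 to side $1+O(\eta^2)$, at the cost of a constant factor, since $|S|\lesssim\eta^{-2}$.

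### 3.2 A Square Function Estimate

For the lower bound we will show that significant coefficients react to a translation of the edge, and then that they react to $m$ independent local displacements. The second step is the difficult one. A long frame element might add the local contributions coherently exactly when its coefficient is significant. It would then be almost insensitive to displacements with random signs. The next lemma shows that this cannot happen on a set of edges carrying a substantial part of the energy.

Let $\mathcal P\cong\mathbb R^3$ be the space of real polynomials of degree at most two, with Lebesgue measure on the coefficients. Frequencies are linear forms $\ell$ on $\mathcal P$. We write $\ell(1),\ell(t),\ell(t^2)$ for their values on the monomials, and $\mathrm{ev}_t$ for evaluation at $t$. For an interval $I$, put $|p|_I=\sup_I|p|$, and let $|\cdot|_I^*$ be the dual norm.

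**Lemma 8.** *There is an absolute integer $C_1\ge2$ with the following property. Let $n\ge C_1$ and $K\ge K_0(n)$ be integers. Put $m=K^n$, $t_k=k/m$ and $I_k=[t_k,t_{k+1}]$. Suppose that $X_k\in L_2(\mathcal P)$, $0\le k<m$, has spectrum in*
$$\big\{\xi\,\mathrm{ev}_t+\ell:\ K^{-1}\le|\xi|\le K,\ |t-t_k|\le1/m,\ |\ell|^*_{I_k}\le K^{-4}\big\}.\tag{8}$$
*Then every measurable $U\subset\mathcal P$ with $|U|\le2^K$ satisfies*
$$\int_U\Big|\sum_kX_k\Big|^2\le K^{C_1}\int_U\sum_k|X_k|^2+K^{-1}\sum_k\|X_k\|^2 .$$

*Proof.* Put $V^2=\sum_k|X_k|^2$, $E=\int V^2$, $L=K^4$ and $H=K^N$. The absolute integer $N$ will be chosen at the end. All constants below are absolute and independent of $N$.

*Step 1: fixing the amplitude.* For each $k$, take lattice translates $\theta$ of a real Schwartz function adapted to the ball $|p|_{I_k}\le CL$, with spectrum in $|\ell|_{I_k}^*\le1/L$, such that
$$\sum_\theta\theta^2=1,\qquad\sum_\theta|\theta|\lesssim1.$$
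Such a family exists by Poisson summation. Bernstein's inequality gives
$$\|\theta X_k\|_\infty^2\int\theta^2\lesssim(KL)^3\|\theta X_k\|^2.\tag{9}$$

Discard the terms $\theta^2X_k$ with $\|\theta X_k\|_\infty\le2^{-K}\sqrt E$. Their sum has squared $L_2(U)$ norm $O(m^22^{-K}E)$. By (9), the remaining terms have $O(K)$ dyadic amplitudes.

Fix one such amplitude $\alpha$. Let $\mu_k$ be the sum of those $\theta^2$ for which $\alpha<\|\theta X_k\|_\infty\le2\alpha$. Set
$$Z_k=\mu_kX_k,\qquad Z=\sum_kZ_k,\qquad B=\sum_k|Z_k|^2,\qquad\Omega=\Big\{\sum_k\mu_k>H^4\Big\}.$$
Then $|Z_k|\lesssim\alpha$ and $B\le V^2$. Cauchy–Schwarz and (9) give
$$|Z|^2\le H^4V^2\ \text{ off }\Omega,\qquad|\Omega|\le K^CH^{-4}\alpha^{-2}E.\tag{10}$$
The spectrum of $Z_k$ satisfies (8) with $3K^{-4}$ in place of $K^{-4}$. On this spectrum $|\ell(t)/\ell(1)-t_k|\lesssim1/m$, so the spectra have bounded overlap.

*Step 2: a weighted $L_4$ bound.* Let $\tilde I_k\supset I_k$ be the $K$-adic interval of length $H/m$. Let $w_k$ be the probability density proportional to $(1+|p|_{\tilde I_k}/L)^{-10}$. Put
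$$W_k=|Z_k|^2*w_k,\qquad W_J=\sum_{I_k\subset J}W_k,\qquad W=W_{[0,1]}.$$
We claim that, with the convention $0/0=0$,
$$\int|Z|^4/W\le K^CHE.\tag{11}$$

Split the variable $\ell(1)$ smoothly into $O(K^5)$ bands of width $1/L$. It suffices to prove (11) with $Z$ replaced by its part in one band. Let $\xi_0$ be the centre of the band, so that $|\xi_0|\gtrsim1/K$. Write $Z_k'$ for the corresponding part of $Z_k$, and $Z'_J=\sum_{I_k\subset J}Z_k'$.

Let $J$ be a $K$-adic interval longer than $H/m$, with children $J'$. Let $\phi$ be a Schwartz function adapted to $|p|_J\le L$, with spectrum in $|\ell|_J^*\le1/L$. Normalize $J$ to $[0,1]$, and consider the map $\ell\mapsto(\ell(t),\ell(t^2))/\xi_0$. It sends the spectrum of $\phi(\cdot-p)Z'_{J'}$ into an $O(K^{-3})$-neighbourhood of the arc of the parabola over $3J'$.

The sums of pairs of these neighbourhoods have bounded overlap. Indeed, knowing $t_1+t_2$ and $t_1^2+t_2^2$ to within $O(K^{-2})$ determines $\{t_1,t_2\}$ to within $O(K^{-1})$. Plancherel's theorem therefore gives
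$$\int|\phi(\cdot-p)|^4|Z'_J|^4\lesssim\int|\phi(\cdot-p)|^4\Big(\sum_{J'}|Z'_{J'}|^2\Big)^2.$$
Divide by $W_J(p)$ and integrate in $p$. Since $W_J(q+p)\le(1+|p|_J/L)^{10}W_J(q)$, we obtain
$$\int\frac{|Z'_J|^4}{W_J}\lesssim\int\frac{(\sum_{J'}|Z'_{J'}|^2)^2}{W_J}\le\sum_{J'}\int\frac{|Z'_{J'}|^4}{W_{J'}},$$
where the last step is Cauchy–Schwarz. Iterating down to length $H/m$ costs at most $C^n\le K$.

The spectrum of $Z_k$ lies in $|\ell|^*_{\tilde I_k}\lesssim K$. A reproducing kernel for this ball gives $|Z_k|^2\le K^CW_k$. The same bound holds for $Z_k'$, which is obtained from $Z_k$ by convolution at scale $L$ along the constant polynomials. For $|J|=H/m$ it follows that
$$|Z'_J|^2\le K^CHW_J.$$
Bounded overlap of the spectra also gives $\|Z_J'\|^2\lesssim\sum_{I_k\subset J}\|Z_k\|^2$. Together these prove (11).

*Step 3: removing the averaging.* On $3I_k$ we have $|p-p(t_k)|\lesssim|p|_{\tilde I_k}/H$. Hence Plancherel's theorem gives
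$$\|Z_k(\cdot-p)-Z_k(\cdot-p(t_k))\|\lesssim KH^{-1}|p|_{\tilde I_k}\|Z_k\|.$$
Under $w_k$, the density of $p(t_k)$ is at most a constant times the probability density $w(s)=cL^{-1}(1+|s|/L)^{-8}$. Write $B*w$ for convolution along the constant polynomials. Then
$$W\le C\,B*w+e,\qquad\|e\|_{L_1}\le K^CH^{-2}E.\tag{12}$$

On the spectrum of $|Z_k|^2$ we have $|\ell(1)|\lesssim K$ and $|\ell(t)-t_k\ell(1)|\lesssim K/m$. A given $\ell$ thus belongs to $O(K/|\ell(1)|)$ of these spectra. Since $|1-\hat w(\xi)|^2\lesssim L|\xi|$,
$$\|B-B*w\|^2\lesssim KL\sum_k\|Z_k\|_{L_4}^4\le K^C\alpha^2E.$$
Combining this with (10), (12) and Cauchy–Schwarz on $\Omega$ yields
$$\int_{U\cap\Omega}W\lesssim\int_UV^2+K^CH^{-2}E.\tag{13}$$

*Step 4: conclusion.* By (10), (11) and (13),
$$\begin{aligned}\int_U|Z|^2&\le H^4\int_UV^2+\Big(\int\frac{|Z|^4}W\Big)^{1/2}\Big(\int_{U\cap\Omega}W\Big)^{1/2}\\&\le K^C\Big(H^4\int_UV^2+H^{-1/2}E\Big).\end{aligned}$$
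Summing over the $O(K)$ amplitudes only changes $C$. Choose $N>2C+4$, and then $C_1$ sufficiently large. □

### 3.3 The Lower Bound for General Frames

From now on the frame is multiscale of order $M_0:=C_1$. Fix a large integer $n$, depending on $\varepsilon$. To a small scale $a=2^{-j}$ we associate the largest integer $K$ such that
$$mK^{C_1+1}\le a^{-3/(2\beta+2)},\qquad m=K^n.\tag{14}$$
The right-hand side is at most $a^{-1/2}$, because $\beta\ge2$.

Fix a nonzero $\chi\in C_c^\infty((\frac14,\frac34))$ with $0\le\chi\le1$. Split it as $\chi=\sum_k\chi_k$, where $\chi_k(t)=\chi(t)b(mt-k)$ and the integer translates of $b\in C_c^\infty((-1,1))$ sum to one. For an edge $g$ and $\lambda\in\Lambda_j$, put
$$Y_{\lambda k}=\int\chi_k(t)\psi_\lambda(t,g(t))\,dt,\qquad Y_\lambda=\sum_kY_{\lambda k},\qquad V_\lambda^2=\sum_kY_{\lambda k}^2.$$
Thus $Y_{\lambda k}$ is the derivative of $c_\lambda(f_g)$ in the direction $\chi_k$. Lemma 2(b) gives
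$$\sum_{\lambda\in\Lambda_j}V_\lambda^2\lesssim\frac1a,\qquad\|(Y_{\lambda k})_{\lambda,k}\|^2\lesssim\frac1{am}.\tag{15}$$

We use the edges
$$g_{q,\sigma}=\vartheta q+\sigma\chi,$$
where $\vartheta\in C_c^\infty((-1,2))$ equals $1$ on $[0,1]$ and $\sigma$ is small. The polynomial $q$ is uniformly distributed in a small fixed cube $\mathcal Q\subset\mathcal P$ centred at zero. We write $\mathbb E_q$ for this average.

**Lemma 9.** *For $g=g_{q,\sigma}$ we have $\mathbb E_q\sum_{\lambda\in\Lambda_j}|Y_\lambda|^6\lesssim a^{-2}$, uniformly in $\sigma$.*

*Proof.* We use the Strichartz inequality [22]
$$\Big\|\int v(t)e^{i(xt+yt^2)}dt\Big\|_{L_6(dx\,dy)}\lesssim\|v\|.$$
Write $q=q_0+q_1t+q_2t^2$, and let $\tilde\psi_\lambda(t,\xi)$ be the Fourier transform of $\psi_\lambda$ in $z$. The Fourier transform of $Y_\lambda$ in $q_0$ is
$$J(\xi;q_1,q_2)=\int\chi(t)\tilde\psi_\lambda(t,\xi)\,e^{i\xi(\sigma\chi(t)+q_1t+q_2t^2)}dt.$$
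Therefore $\|J(\xi;\cdot)\|_{L_6}\lesssim|\xi|^{-1/3}\|\tilde\psi_\lambda(\cdot,\xi)\|$. The embedding $\dot H^{1/3}(\mathbb R)\subset L_6$ and Minkowski's inequality give
$$\|Y_\lambda\|_{L_6(\mathcal P)}^2\lesssim\int|\xi|^{2/3}\|J(\xi;\cdot)\|_{L_6}^2\,d\xi\lesssim\|\psi_\lambda\|^2.$$
Now use $\|\psi_\lambda\|\lesssim1$ and Lemma 2(d). □

**Lemma 10.** *There is $\delta>0$ with the following property. If $\bar d\le D$ and $D$ is small, there are $a=2^{-j}\sim D^2$ and $0\le\sigma\le a$ such that, for $g=g_{q,\sigma}$, the set $S(q)$ of all $\lambda\in\Lambda_j$ with*
$$\max\{(1+\delta^2)\eta_\lambda,\ \delta^2aV_\lambda\}\le|c_\lambda(f_g)|\le\delta^{-1}a^{3/4}\tag{16}$$
*satisfies $\mathbb E_q\sum_{\lambda\in S(q)}Y_\lambda^2\gtrsim a^{-1}$.*

*Proof.* In this proof, implicit constants do not depend on $\delta$. Put $G_\lambda(f)=T_\lambda(c_\lambda(f))$. By (5) and Jensen's inequality,
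$$\Big\|f-\sum_\lambda G_\lambda(f)\varphi_\lambda\Big\|\le D\qquad(f\in\mathcal F^\beta).\tag{17}$$
Set $a_0=D^2/\delta^4$ and $s=\delta a_0$. For $i=0,1$, a superscript $i$ refers to the edge $g_{q,is}$. Put $\Delta_\lambda=G_\lambda(f^1)-G_\lambda(f^0)$, and define $\gamma_j$ by
$$\|(\Delta_\lambda)_{\lambda\in\Lambda_j}\|=\gamma_j\,s\,2^{j/2}.$$
Since $T_\lambda$ is $1$-Lipschitz, integrating Lemma 2(b) over $0\le\sigma\le s$ gives $\gamma_j\lesssim1$.

Take $\rho\in C_c^\infty((-2,2))$ with mean zero and $\rho=1$ on $[-1,1]$. Let
$$\Psi(t,z)=\chi(t)\,\rho\big((z-q(t))/a_0\big).$$
Then $\langle f^1-f^0,\Psi\rangle\gtrsim s$ and $\|\Psi\|\lesssim\sqrt{a_0}$. By (1) and (3),
$$\|F_j\Psi\|\lesssim\sqrt{a_0}\,\min\{2^ja_0,(2^ja_0)^{-1}\}.$$
Testing (17) against $\Psi$ for both images, and dividing by $s$, gives
$$1\lesssim\delta+\sum_j\gamma_j\min\{(2^ja_0)^{3/2},(2^ja_0)^{-1/2}\}.$$
The weights decay geometrically. For small $\delta$ there is therefore a scale $a=2^{-j}\sim a_0$ with
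$$\mathbb E_q\sum_{\lambda\in\Lambda_j}\Delta_\lambda^2\gtrsim s^2/a\sim\delta^2a.\tag{18}$$
At this scale Lemma 2(c) gives, for both $i$,
$$|\Delta_\lambda|\le s|Y^i_\lambda|+|e^i_\lambda|,\qquad\|e^i\|^2\lesssim\delta s^2/a.\tag{19}$$

Let $c_\lambda^*=\max_i|c_\lambda(f^i)|$, so that $\sum_{\Lambda_j}(c^*_\lambda)^2\lesssim a$. We discard three kinds of indices from (18).

- If $c^*_\lambda<(1+\delta^2)\eta_\lambda$, then $|\Delta_\lambda|\le2\delta^2c_\lambda^*$. These indices contribute $O(\delta^4a)$.
- If $c_\lambda^*<\delta^2aV^i_\lambda$ for some $i$, then $|\Delta_\lambda|\le2\delta^2aV^i_\lambda$. By (15), these contribute $O(\delta^4a)$.
- There are $O(\delta^2a^{-1/2})$ indices with $c_\lambda^*>\delta^{-1}a^{3/4}$. By (19), Hölder's inequality and Lemma 9, their mean contribution is at most
$$Cs^2(\delta^2a^{-1/2})^{2/3}a^{-2/3}+C\delta s^2/a\lesssim\delta s^2/a.$$

For small $\delta$, the bound (18) survives these deletions. Every remaining index satisfies (16) for the value of $i$ at which $c^*_\lambda$ is attained. By (19), the assertion holds with $\sigma=0$ or with $\sigma=s$. □

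We can now finish the proof of the main theorem.

*Proof of Theorem 4(ii).* Take $\delta,a,\sigma$ and $S(q)$ from Lemma 10, and put $\kappa=K^{-C_1}$.

*Step 1: passing to local displacements.* Let $\pi$ be an even smooth function, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Let $P$ be the Fourier multiplier in $z$ with symbol $\pi(a\xi/K)-\pi(Ka\xi/2)$. This symbol is supported in $K^{-1}\le a|\xi|\le K$. Define $X_{\lambda k}$ and $X_\lambda$ like $Y_{\lambda k}$ and $Y_\lambda$, with $P\psi_\lambda$ in place of $\psi_\lambda$.

Let $q\in\mathcal Q$. The high-frequency part of $(1-P)(\chi_k\delta_g)$ has squared $H^{-M_0}$ norm $O(m^{-1}(a/K)^{2M_0-1})$. The low-frequency part has squared $H^{M_0}$ norm $O(m^{-1}(Ka)^{-2M_0-1})$, since $g$ is smooth and $m\le1/(Ka)$. The same bounds without the factor $m^{-1}$ hold for $\chi\delta_g$. So (1) gives
$$\sum_\lambda|Y_\lambda-X_\lambda|^2+\sum_{\lambda,k}|Y_{\lambda k}-X_{\lambda k}|^2\lesssim K^{1-2M_0}a^{-1}=o(\kappa/a).\tag{20}$$

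Fix a real bandlimited Schwartz function $\phi$ on $\mathcal P$ with $\phi\ge1$ on $\mathcal Q$. The kernel of $P$ is bounded in $L_1$, and (15) holds for every continuous edge. Hence
$$\sum_{\lambda,k}\|\phi X_{\lambda k}\|^2_{L_2(\mathcal P)}\lesssim a^{-1}.$$
After the substitution $q=ap$, the function $\phi X_{\lambda k}$ has spectrum in (8). Indeed, multiplication by $\phi$ moves frequencies by $O(am^2)\le K^{-4}$ in the norm $|\cdot|^*_{I_k}$, by (14).

For each $\lambda$, apply Lemma 8 to $U=\{q/a:q\in\mathcal Q,\ \lambda\in S(q)\}$. This set has measure at most $a^{-3}\le2^K$ when $D$ is small. Summing over $\lambda$ and using Lemma 10 and (20), we get
$$\mathbb E_q\sum_{\lambda\in S(q)}V_\lambda^2\gtrsim\kappa/a.$$
Fix $q$ for which the sum is at least its mean. Write $g=g_{q,\sigma}$ and $S=S(q)$. Let $A$ be the matrix $(Y_{\lambda k})_{\lambda\in S,\,k}$, and let $\varrho$ be its Hilbert–Schmidt norm. By (15) and (16),
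$$\varrho^2\gtrsim\kappa/a,\qquad\varrho^2/\|A\|^2\gtrsim\kappa m,\qquad V_\lambda\lesssim a^{-1/4},\quad\eta_\lambda\lesssim a^{3/4}\quad(\lambda\in S).\tag{21}$$

*Step 2: a large family of edges.* Put $\tau=ma^{3/2}$. By (14), $\tau m^\beta=o(1)$ and $\tau/a=o(\kappa)$. For $\omega\in\{-1,1\}^m$, the image $f^\omega$ with edge $g+\tau\sum_k\omega_k\chi_k$ therefore belongs to $\mathcal F^\beta$. Lemma 2(c) shows that, in $\ell_2(S)$,
$$c(f^\omega)=c(f_g)+\tau A\omega+o(\tau\varrho).$$

Let $v(\omega)$ be $A\omega$ with each entry exceeding $50V_\lambda$ in absolute value replaced by zero. For random signs, $\mathbb E(A\omega)_\lambda^4\le3V_\lambda^4$. Thus $\mathbb E\|A\omega-v(\omega)\|^2\le3\varrho^2/2500$. Call $\omega$ *good* if $\|A\omega-v(\omega)\|\le\varrho/20$. At least half of all sign vectors are good.

By (16), $\tau|v_\lambda(\omega)|\lesssim(\tau/a)(|c_\lambda(f_g)|-\eta_\lambda)$. So $T_\lambda$ has slope one between $c_\lambda(f_g)$ and $c_\lambda(f_g)+\tau v_\lambda(\omega)$. As $T_\lambda$ is $1$-Lipschitz, every good $\omega$ satisfies
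$$\|G(f^\omega)-G(f_g)-\tau v(\omega)\|_{\ell_2(S)}\le\tau\varrho/10.\tag{22}$$

The Hanson–Wright inequality [19, Theorem 2.1] states that
$$\mathbb P\big(\big|\|Ax\|-\varrho\big|>y\big)\le2e^{-cy^2/\|A\|^2}$$
when $x$ has independent, uniformly bounded coordinates of mean zero and variance one. Apply it to $x=(\omega-\omega')/\sqrt2$. By (21), two independent uniformly chosen good vectors satisfy $\|A(\omega-\omega')\|\ge\varrho$, except with probability $8e^{-c\kappa m}$. For every sufficiently small $c'>0$, there is thus a family of $\lfloor e^{c'\kappa m}\rfloor$ good vectors in which all pairs are separated in this way. The family does not depend on the offsets.

*Step 3: their words differ.* For a pair in this family, $v=v(\omega)-v(\omega')$ satisfies $\|v\|\ge0.9\varrho$ and $\|v\|_\infty\lesssim a^{-1/4}$. By (22),
$$\langle G(f^\omega)-G(f^{\omega'}),v\rangle\gtrsim\tau\varrho^2.$$
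With (21), this gives
$$\sum_{\lambda\in S}\frac{|G_\lambda(f^\omega)-G_\lambda(f^{\omega'})|}{\eta_\lambda}\gtrsim\frac{\tau\varrho^2}{a^{-1/4}a^{3/4}}\gtrsim\kappa m.$$
By (5) and the independence of the offsets, the two words agree with probability at most $e^{-c\kappa m}$.

For small $c'$, a union bound shows that all words of the family are distinct, except with probability $e^{-c\kappa m/2}\le D$. In that event
$$R\gtrsim\kappa m=K^{n-C_1}\gtrsim D^{-\frac3{\beta+1}\cdot\frac{n-C_1}{n+C_1+1}}.$$
Choosing $n$ large and then $D_0$ small proves the theorem. □

## 4 Applications in Image Coding

The word of an image determines the smallest tree containing its nonzero symbols. For shearlets this tree has at most $n=C\eta^{-2/3-\varepsilon}$ nodes [10], and a general tree code spends a bounded number of bits on each node. By Theorem 5, the tree and all its symbols can be stored in $O(n^{3/(\beta+1)})$ bits.

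On the other hand, the Kolmogorov entropy permits the exponent $\beta/2$. By Theorem 4, for $\beta\ge2$, dithered coding in a multiscale frame of order $M_0$ can attain this exponent if and only if $\beta=2$.

For wavelets, locality allows us to treat all scalar quantizers.

**Theorem 11.** *Consider a separable orthonormal wavelet basis of $L_2(\mathbb R^2)$ with compactly supported $C^1$ generators, and let $\beta\ge2$.*

*(i) A dithered coder with suitable offsets attains $d\lesssim(R/\log R)^{-(\beta+1)/4}$ with a budget of $R$ bits.*

*(ii) Every transform coder in this basis with $d\le D$, for small $D$, has $R\gtrsim D^{-4/(\beta+1)}$.*

*Proof.* The basis is multiscale of order $1$. At scale $j$, an image has $O(2^j)$ nonzero coefficients, each of size $O(2^{-j})$. So (4) gives $d^2\lesssim\eta$, and Theorem 5 proves (i).

For (ii), move the origin to $(\frac12,\frac34)$ and use images that are locally the indicator of $x_2\le h+\sigma x_1$. Let $(h,\sigma)$ be uniform in a small fixed square about zero.

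Let $\psi$ be the generator that is a scaling function in $x_1$ and a wavelet in $x_2$. For its copy at scale $a$ and position $(t_\lambda,z_\lambda)\in a\mathbb Z^2$, the coefficient is
$$a\,\Theta\Big(\frac{h+\sigma t_\lambda-z_\lambda}a,\sigma\Big),\qquad\Theta(y,\sigma)=\int_{x_2\le y+\sigma x_1}\psi .$$
The function $\Theta$ is $C^1$, and $\partial_y\Theta(y_0,0)\ne0$ for some $y_0$. By the implicit function theorem, there is an interval $J$ such that $\Theta(y,\sigma)=\theta$ has a solution $y(\theta,\sigma)$ near $y_0$ for all $\theta\in J$ and small $\sigma$. These solutions are uniformly Lipschitz in $\sigma$, and $|\partial_y\Theta|\sim1$ near them.

Choose a dyadic $a\sim C_2D^2$ with $C_2$ large. Choose an integer $m\sim a^{-2/(\beta+1)}$, and put $\tau=cm^{-\beta}$ with $c$ small. Then $\tau\sim ma^2$ and $\tau\ll a\ll1/m$.

Divide a sufficiently small fixed square about the origin into $m$ vertical strips. Keep the indices whose positions lie in the middle third of a strip and in $C_3a\mathbb Z^2$, where $C_3$ is a large fixed integer. Each strip contains $\sim a^{-2}/m$ of them.

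Suppose that $Q_\lambda$ is constant on $aJ$. The mean squared error in this coefficient, averaged over $(h,\sigma)$, is then $\gtrsim a^3$. By orthonormality there are $O(D^2a^{-3})$ such indices, which is a small fraction of all kept indices when $C_2$ is large. Discard them. At least half of the strips still contain $\sim a^{-2}/m$ indices.

For each remaining index, choose $\theta_\lambda\in J$ such that $Q_\lambda$ is not constant on any neighbourhood of $a\theta_\lambda$. Let $E_\lambda$ be the event
$$|h+\sigma t_\lambda-z_\lambda-a\,y(\theta_\lambda,\sigma)|<\tau.$$
It has probability $\sim\tau$. Events in the same column are disjoint.

Consider two columns at distance $w\ge C_3a$. The difference of the two expressions above is monotone in $\sigma$, with slope at least $w/2$ in absolute value. Hence $\mathbb P(E_\lambda\cap E_{\lambda'})\lesssim\tau^2/w$. This probability vanishes unless $|z_\lambda-z_{\lambda'}|\lesssim w$, which leaves $O(w/a)$ partners in each column. A strip has $O(1/(ma))$ columns, so within a strip
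$$\sum_{\lambda'\ne\lambda}\mathbb P(E_\lambda\cap E_{\lambda'})\lesssim\frac{\tau^2}{ma^2}\sim\tau.$$

For at least half of the strips, the number of events that occur thus has mean $\sim1$ and bounded second moment. By Cauchy–Schwarz, it is positive with probability $\gtrsim1$. Some line therefore realizes an event in $\gtrsim m$ strips.

In each such strip, there are two vertical shifts of this line, both smaller than $\tau$, that give different symbols for one index. Apply either shift by means of a smooth bump that is supported in the strip and equals one over the support of that wavelet. The choices in different strips are independent, and the resulting edge is admissible because $c$ is small. We obtain $2^{c'm}$ different words. Hence $R\gtrsim m\sim D^{-4/(\beta+1)}$. □

**Remark 12.** The gain in Theorem 11(i) requires thresholds that vary with the position. Suppose that all translates of a wavelet use the same quantizer. In the proof above we may then take one value $\theta$ for all indices, and a horizontal line places a whole row of $\sim1/a$ coefficients at $a\theta$. Arbitrarily small bumps switch their symbols independently. So $R\gtrsim D^{-2}$, and for such quantizers no lossless stage improves the worst-case exponent $1/2$.
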